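\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbbm{1}}
\DeclareMathOperator{\Var}{Var}
\begin{document}

\title{On the Efficiency of Covariate Adjustment in Randomized Trials with Survival Outcomes: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note aims to give an elementary proof of the efficiency theorem of Dai, Zheng and Zhang. That theorem orders the asymptotic variances of a crude estimator and two covariate adjusted estimators of the average causal effect on the survival scale as $V_3\le V_2\le V_0$. We obtain one comparison from Pythagoras' theorem and the other from a difference of two squares. The resulting identities show that the theorem is false as printed, so we prove a corrected version. With known censoring weights the whole ordering holds. With Kaplan--Meier weights $V_2\le V_0$ always holds, and $V_3\le V_2$ holds under a condition on the marginal survival curves, which every balanced trial meets if at least one ninth of each arm survives the period of interest. Without such a condition, $V_3$ can exceed even $V_0$. We also correct the case of equality.
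\end{abstract}

\section{Introduction}

Baseline covariates can sharpen the estimate of an average causal effect (ACE) in a randomized trial \citep{tsiatis2008}. \citet{wager2016} showed that this remains possible in high dimensions, using leave-one-out predictions from a stable and consistent learner. For censored outcomes, \citet{diaz2019} constructed adjusted estimators of the restricted mean survival time, and \citet{zhu2026} studied leave-one-out adjustment of the log-rank test.

\citet{dai2018}, hereafter DZZ, combined leave-one-out adjustment with inverse probability of censoring weighting (IPCW). They considered a crude estimator $\hat\tau_0$, an adjusted estimator $\hat\tau_2$ that weights the outcome, and an adjusted estimator $\hat\tau_3$ that weights the residual. Their main result, Theorem~4, concerns censoring that does not depend on treatment or covariates. It asserts that weighted time integrals of these estimators have asymptotic variances
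\begin{equation}\label{eq:order}
V_3\le V_2\le V_0,
\end{equation}
and that $V_2=V_0$ only if the covariates have no effect on survival. Their argument, the only one we know for this statement, derives three Gaussian process limits and compares the covariance processes term by term.

Covariance processes are not needed for this comparison. Each influence function is the sum of a full-data part and a censoring part. The estimators $\hat\tau_0$ and $\hat\tau_2$ have the same censoring part, while $\hat\tau_2$ and $\hat\tau_3$ have the same full-data part. The shared part cancels in each comparison. This leads to the following contributions.
\begin{itemize}
\item We give a short derivation of exact formulas for $V_0-V_2$ and $V_2-V_3$. It uses second moments and the scalar central limit theorem, and it drops the equicontinuity and separability that DZZ require of the weights.
\item We deduce \eqref{eq:order} for known weights, and for Kaplan--Meier weights under a condition that covers all the simulation settings of DZZ.
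\item We show by three examples that \emph{the printed theorem cannot be proved in full}. Its first inequality can fail for the Kaplan--Meier weights used in its proof, its equality clause is false, and its second inequality needs a centering property of the weights.
\end{itemize}

The tools are borrowed. The split into full-data and censoring parts goes back to \citet{robins1992}. The projection argument for $V_2\le V_0$ is that of \citet{tsiatis2008}, and the combination of regression functions that it produces appears in \citet{wager2016}. Lemma~\ref{lem:loo} is the double centering argument of \citet{chen2022}, which comes from work on cross-validation such as \citet{bayle2020}. The closest results on $V_2-V_3$ are those of \citet{blanche2023} and \citet{overgaard2024}, who compare outcome weighting with residual weighting in parametric regression and find that neither dominates. In particular, our formula \eqref{eq:var} is an analogue of Overgaard's Corollary~1. We prove everything we use from these works. The only result quoted from survival analysis is the classical Kaplan--Meier expansion, which DZZ also take as given.

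Section~\ref{sec:method} recalls the estimators and Section~\ref{sec:main} states the results. The counterexamples are in Section~\ref{sec:ex}, followed by a discussion in Section~\ref{sec:disc}. Appendix~\ref{app} contains the proofs.

\section{Method}\label{sec:method}

\subsection{Notations}
The subjects are $n$ independent copies of $(X,Z,T,C)$: covariates, treatment indicator, event time and censoring time. By randomization $Z$ is independent of $X$, and $\alpha_z=\Prob(Z=z)>0$ for $z=0,1$. The observed data of a subject are $D=(Y,\Delta,Z,X)$, with $Y=T\wedge C$ and $\Delta=\one(T\le C)$. The full data are $O=(T,Z,X)$. For $t\in[0,t_0]$ put
\[
\mu^{(z)}(t,x)=\Prob(T>t\mid Z=z,X=x),\qquad S_z(t)=\E\mu^{(z)}(t,X),\qquad G(t)=\Prob(C>t).
\]
The ACE is $\tau=S_1-S_0$, and the pooled survival function is $S=\alpha_1S_1+\alpha_0S_0$. Let
\[
I(t)=\one(T>t),\qquad \pi(t)=G(t\wedge T),\qquad \rho(t)=\frac{\one(C>t\wedge T)}{\pi(t)},\qquad W=\frac{Z}{\alpha_1}-\frac{1-Z}{\alpha_0}.
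\]
We write $\Pn$ for the average over subjects and $n_z$ for the size of arm $z$. The arguments $t$ and $X$ are often omitted.

\subsection{Estimation}
A fixed learning rule turns the sample into estimates $\hat\mu^{(z)}$. Applied without subject $i$, it gives $\hat\mu^{(z,-i)}$. Inside $\Pn$, the symbol $\hat\mu^{(z)}$ always stands for the leave-one-out prediction $\hat\mu^{(z,-i)}(t,X_i)$. Define $\hat W$ by replacing $\alpha_z$ with $\hat\alpha_z=n_z/n$, and $\hat\rho_i$ by replacing $\pi_i$ with an estimate $\hat\pi_i$. The estimators of DZZ, in their numbering, are
\begin{align*}
\hat\tau_0&=\Pn\,\hat W\hat\rho I,\\
\hat\tau_2&=\Pn\bigl\{\hat\mu^{(1)}-\hat\mu^{(0)}+\hat W(\hat\rho I-\hat\mu^{(Z)})\bigr\},\\
\hat\tau_3&=\Pn\bigl\{\hat\mu^{(1)}-\hat\mu^{(0)}+\hat W\hat\rho\,(I-\hat\mu^{(Z)})\bigr\}.
\end{align*}
We study $\int\hat\tau_k\,dw$ for a fixed finite signed measure $w$ on $[0,t_0]$. This includes the non-negative weights $w(t)\,dt$ of DZZ, as well as single time points and contrasts between them.

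\section{Main results}\label{sec:main}

\subsection{Regularity Conditions}

\begin{condition}\label{c:cens}\textbf{(Random censoring)}
$C$ is independent of $O$, and $\Prob(Y>t_0)\ge\delta>0$.
\end{condition}

This follows from Condition~1 of DZZ and the hypothesis of their Theorem~4 that the censoring law does not depend on $(Z,X)$.

\begin{condition}\label{c:lin}\textbf{(Asymptotically linear weights)}
Uniformly in $i\le n$ and $t\le t_0$, we have $\hat\pi_i(t)-\pi_i(t)=o_p(1)$ and
\[
\hat\pi_i(t)-\pi_i(t)=n^{-1}\sum_{j=1}^n\psi(t,O_i;D_j)+o_p(n^{-1/2}).
\]
Here $\E\psi(t,o;D)=0$ for all $t,o$, and $\sup_t\E\psi(t,O_1;D_j)^2<\infty$ for $j=1,2$.
\end{condition}

This is their Condition~3 without equicontinuity or separability, and with the finite variance requirement made explicit. Uniform consistency is part of their definition of $\hat\pi_i$. We let $\psi$ depend on $T_i$ because the weight is evaluated at $t\wedge T_i$.

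Call the weights \emph{centered} if $\E\{\psi(t,o;D)\mid Z,X\}=0$ for all $t,o$. This holds whenever $\psi$ is a stochastic integral against the censoring martingale $M^C$, as for the Kaplan--Meier, stratified Kaplan--Meier and Cox estimators. Two centered choices are of special interest.
\begin{itemize}
\item \emph{Known weights}: $\hat\pi_i=\pi_i$ and $\psi=0$.
\item \emph{Kaplan--Meier weights}: $\hat\pi_i(t)=\hat G(t\wedge T_i)$, where $\hat G$ is the pooled Kaplan--Meier estimator and, as in DZZ, $G$ is continuous. Under Condition~\ref{c:cens}, uniformly in $t\le t_0$,
\begin{equation}\label{eq:km}
\hat G(t)-G(t)=-G(t)\,\Pn\int_0^t\frac{dM^C(u)}{\Prob(Y\ge u)}+o_p(n^{-1/2}),
\end{equation}
where $M^C(t)=\one(Y\le t,\Delta=0)+\log G(t\wedge Y)$; see \citet{breslow1974} and \citet[Section~IV.3]{andersen1993}. So Condition~\ref{c:lin} holds with bounded $\psi$.
\end{itemize}

In the next two conditions $X$ is independent of the sample, and $a(\cdot)$ is a real sequence tending to zero. Both are required for $z=0,1$ and all $t\le t_0$.

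\begin{condition}\label{c:jack}\textbf{(Jackknife compatibility)}
\[
\E\Bigl[\sum_{i=1}^n\{\hat\mu^{(z,-i)}(t,X)-\hat\mu^{(z)}(t,X)\}^2\Bigm|n_z\Bigr]\le a(n_z).
\]
\end{condition}

When $\hat\mu^{(z)}$ is fitted on arm $z$, only the terms with $Z_i=z$ remain, and this is implied by Condition~5 of DZZ.

\begin{condition}\label{c:risk}\textbf{(Risk consistency)}
$\E[\{\hat\mu^{(z)}(t,X)-\mu^{(z)}(t,X)\}^2\mid n_z]\le a(n_z)$.
\end{condition}

This follows the January 2019 version of DZZ, which bounds the risk at a generic covariate value. Their later Condition~6 prints an unnormalized sum over training points. That form implies ours, after a change of $a$, when their jackknife bound is also applied at training points. Some out-of-sample reading is necessary, since the estimators use only out-of-sample predictions.

\subsection{Asymptotics}
We first establish the limits whose variances are to be compared.

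\begin{theorem}\label{thm:clt}
Under Conditions~\ref{c:cens}--\ref{c:risk}, for $k=0,2,3$, the variable $\sqrt n\int(\hat\tau_k-\tau)\,dw$ converges in distribution to $N(0,V_k)$. Here $V_k=\E\Phi_k^2$, with $\Phi_k$ given in \eqref{eq:if}.
\end{theorem}

To state the comparison, let $\kappa$ be the positive measure on $[0,t_0]$ with $\kappa[0,t]=1/G(t)-1$, and put
\[
b(X)=\int\{\alpha_0\mu^{(1)}+\alpha_1\mu^{(0)}\}\,dw,\qquad
f_u=W\int_{[u,t_0]}\mu^{(Z)}\,dw,\qquad q_u=\Prob(T\ge u\mid Z,X).
\]

\begin{theorem}\label{thm:eff}
Assume Conditions~\ref{c:cens}--\ref{c:risk}.
\begin{enumerate}
\item[(a)] For any centered weights,
\begin{equation}\label{eq:02}
V_0-V_2=\frac{\Var b(X)}{\alpha_0\alpha_1}\ge0 .
\end{equation}
Suppose also that $w\ge0$ and that all the functions $\mu^{(z)}(t,\cdot)$ are non-increasing in one common real risk score. Then $V_2=V_0$ only if $\mu^{(z)}(t,X)=S_z(t)$ almost surely, for both $z$ and $w$-almost every $t$.
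\item[(b)] Set $c_u=0$ for known weights and $c_u=\E(q_uf_u)/\E q_u$ for Kaplan--Meier weights. In both cases
\begin{equation}\label{eq:23}
V_2-V_3=\int\E\{(2-q_u)f_u(f_u-c_u)\}\,\kappa(du).
\end{equation}
In particular, known weights always give $V_3\le V_2\le V_0$.
\item[(c)] Kaplan--Meier weights give $V_3\le V_2\le V_0$ whenever $w\ge0$ and, for $w$-almost every $t$,
\begin{equation}\label{eq:suff}
\tau(t)^2\le S(t)\Bigl\{\frac{S_1(t)^2}{\alpha_1}+\frac{S_0(t)^2}{\alpha_0}\Bigr\}.
\end{equation}
Each of the following implies \eqref{eq:suff} on all of $[0,t_0]$: (i) $\tau\equiv0$; (ii) $S(t_0)\ge\max(\alpha_0,\alpha_1)$; (iii) $\alpha_1=1/2$ and $\min_zS_z(t_0)\ge1/9$.
\end{enumerate}
\end{theorem}

The simulations of DZZ use a balanced design, take $t_0$ to be the median of $Y$, and generate both arms from one risk score. They therefore satisfy (ii) and the extra hypothesis in (a), so every conclusion of their Theorem~4 holds in those settings.

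\section{Examples}\label{sec:ex}

\paragraph{Settings}
Let $Z$ and $X$ be independent Bernoulli$(1/2)$ variables. Given $Z=z$ and $X=x$, let $T$ be uniform on $(3,4)$ with probability $p_z(x)>0$, and uniform on $(0,1)$ otherwise. Let $C$ be independent and uniform on $(1,2)\cup(4,5)$. Take $t_0=3$, $w(dt)=\one(2\le t\le3)\,dt$, and the perfect learner $\hat\mu^{(z)}=\mu^{(z)}$. The conditions on censoring and on the learner then hold, both in our form and in that of DZZ. The measure $\kappa$ has mass one and is carried by $(1,2)$. For $u$ in that interval,
\[
q_u=p_Z(X),\qquad f_u=Wp_Z(X),\qquad\text{and}\qquad b=(p_0+p_1)/2 .
\]

\paragraph{The first inequality can fail}
Use Kaplan--Meier weights, with $p_1(x)=(1+x)/2$ and $p_0(x)=\eta=10^{-3}$. By \eqref{eq:02}, $V_0-V_2=\Var p_1(X)=1/16$. By \eqref{eq:23},
\begin{align*}
V_3-V_2&=\frac{\E(qf)\,\E\{(2-q)f\}}{\E q}-\E\{(2-q)f^2\}\\
&=\frac{(\frac58-\eta^2)(\frac78-2\eta+\eta^2)}{\frac38+\frac\eta2}-\frac{11}8-2(2-\eta)\eta^2=0.0780\ldots>\frac1{16}.
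\end{align*}
Hence $V_2<V_0<V_3$, and $\hat\tau_3$ is less efficient than the crude estimator.

\paragraph{The equality clause can fail}
Take $p_1(x)=(1+2x)/4$ and $p_0=1-p_1$, with known or Kaplan--Meier weights. In each arm the covariate changes survival by a factor of three. Yet $b\equiv1/2$, so $V_2=V_0$.

\paragraph{The second inequality needs centered weights}
Return to the distribution of the first example. Put $A=W(b-\E b)=(2Z-1)(2X-1)/4$ and $\theta=\int\tau\,dw=3/4-\eta$. The weights
\[
\hat\pi_i(t)=\pi_i(t)+\Pn A/(2\theta)
\]
satisfy Condition~\ref{c:lin}, and also Condition~3 of DZZ as printed. Since $\pi(t)=1/2$ when $2\le t\le 3$ and $T>t$, formula \eqref{eq:L} gives $\int L_0\,dw=\int L_2\,dw=-A$. For known weights, the proof of Theorem~\ref{thm:eff}(a) shows that $\Phi_0=\Phi_2+A$ with $\E(A\Phi_2)=0$. The new weights turn the pair $(\Phi_0,\Phi_2)$ into $(\Phi_2,\Phi_2-A)$. Thus $V_2=V_0+\E A^2=V_0+1/16$.

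\section{Discussion}\label{sec:disc}
Our formulas depart from those of DZZ at two points. Their expansion of $\hat\tau_3$ reuses the correction for estimated weights that they derived for $\hat\tau_0$. That correction depends on the quantity being weighted, as \eqref{eq:L} shows. Their expression for $V_0-V_2$ also lacks the term $-\Var\int(\mu^{(1)}-\mu^{(0)})\,dw$, which accounts for the different case of equality.

Their preference for $\hat\tau_3$ is nevertheless justified in a wide range of trials, and \eqref{eq:suff} can be assessed from the two marginal survival curves. That condition is only sufficient, and we do not claim that $1/9$ is sharp. The exact criterion is the sign of \eqref{eq:23}.

With $w$ supported on finitely many points, Theorem~\ref{thm:clt} gives the finite-dimensional Gaussian limits of $\sqrt n(\hat\tau_k-\tau)$. We do not prove tightness in the supremum norm, which the efficiency comparison does not require.

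\appendix
\section{Proofs}\label{app}
Throughout we use $\pi\ge\delta$ and $\E(\rho\mid O)=1$, both of which follow from Condition~\ref{c:cens}.

\subsection*{Proof of Theorem~\ref{thm:clt}}
Fix an arm $z$ and write $e_i=\hat\mu^{(z,-i)}(t,X_i)-\mu^{(z)}(t,X_i)$. Let $\bar a_n=\E a(N)$ with $N\sim\mathrm{Bin}(n-1,\alpha_z)$. By bounded convergence, $\bar a_n\to0$.

\begin{lemma}\label{lem:loo}
Let $\epsilon_i$ be a function of subject $i$ with $|\epsilon_i|\le B$ and $\E(\epsilon_i\mid X_i)=0$. Under Conditions~\ref{c:jack} and~\ref{c:risk}, for every $t\le t_0$, we have $\E e_i^2\le\bar a_n$ and $\E(\Pn\epsilon e)^2\le2B^2\bar a_n/n$.
\end{lemma}

\begin{proof}
For $j\ne i$, let $e_{ij}$ be $e_i$ recomputed with subject $j$ also left out. The two conditions, applied to the sample without $i$ and the test point $X_i$, give $\E e_i^2\le\bar a_n$ and $\sum_{j\ne i}\E(e_i-e_{ij})^2\le\bar a_n$. Multiply the identity
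\[
e_ie_j=e_{ij}e_j+(e_i-e_{ij})e_{ji}+(e_i-e_{ij})(e_j-e_{ji})
\]
by $\epsilon_i\epsilon_j$ and take expectations. The first term contributes zero, because $\epsilon_ie_{ij}e_j$ involves subject $j$ only through $X_j$. So does the second, because $\epsilon_j(e_i-e_{ij})e_{ji}$ involves subject $i$ only through $X_i$. Applying $2|xy|\le x^2+y^2$ to the third,
\[
\E\Bigl(\sum_i\epsilon_ie_i\Bigr)^2\le B^2\sum_i\Bigl\{\E e_i^2+\sum_{j\ne i}\E(e_i-e_{ij})^2\Bigr\}\le2B^2n\bar a_n.\qedhere
\]
\end{proof}

We now replace $\hat\mu$, $\hat W$ and $\hat\rho$ in turn. Write $g\approx g'$ when $\int|g-g'|\,d|w|=o_p(n^{-1/2})$, and let $\|g\|^2=\int\Pn g^2\,d|w|$. In Condition~\ref{c:lin} the terms with $j\ne i$ are uncorrelated with mean zero, so $\|\hat\pi-\pi\|=O_p(n^{-1/2})$. With probability tending to one, all $\hat\pi_i(t)\ge\delta/2$. Hence $\|\hat\rho-\rho\|=O_p(n^{-1/2})$ as well.

\emph{Predictions.} Replacing $\hat\mu^{(z)}$ by $\mu^{(z)}$ changes $\hat\tau_k$ by $\pm\Pn\hat\epsilon e$, where
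\[
\hat\epsilon=1-\one(Z=z)/\hat\alpha_z\quad(k=2),\qquad \hat\epsilon=1-\one(Z=z)\hat\rho/\hat\alpha_z\quad(k=3).
\]
The same expression $\epsilon$ without hats is bounded and has $\E(\epsilon\mid X)=0$. Lemma~\ref{lem:loo} gives $\Pn\epsilon e\approx0$ and $\|e\|=o_p(1)$. Since $\|\hat\epsilon-\epsilon\|=O_p(n^{-1/2})$, the Cauchy--Schwarz inequality gives $\Pn\hat\epsilon e\approx0$.

\emph{Arm sizes.} When both arms are non-empty, $\hat\tau_0-\tau=\Pn\hat W(\hat\rho I-S_Z)$. So in each estimator $\hat W$ now multiplies one of the residuals $\hat\rho I-S_Z$, $\hat\rho I-\mu^{(Z)}$ and $\hat\rho(I-\mu^{(Z)})$. With $\rho$ in place of $\hat\rho$, these are bounded and have mean zero in each arm. Their averages over an arm are therefore $O_p(n^{-1/2})$ in $L^1(|w|)$. As $\hat W-W$ is constant on each arm and is $o_p(1)$, we may replace $\hat W$ by $W$. This yields
\[
\hat\tau_k-\tau\approx\Pn\{\xi_k+(\hat\rho-1)h_k\},
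\]
where $\xi_k$ and $h_k$ are the following bounded functions of $t$ and $O$:
\begin{align*}
\xi_0&=W(I-S_Z), & \xi_2=\xi_3&=W(I-\mu^{(Z)})+\mu^{(1)}-\mu^{(0)}-\tau,\\
h_0=h_2&=WI, & h_3&=W(I-\mu^{(Z)}).
\end{align*}

\emph{Weights.} Since $\hat\rho-\rho=-\rho(\hat\pi-\pi)/\pi+O\{(\hat\pi-\pi)^2\}$, Condition~\ref{c:lin} gives
\[
\Pn(\hat\rho-\rho)h_k\approx n^{-2}\sum_{i,j}K_{ij},\qquad K_{ij}=-\rho_ih_{k,i}\,\psi(t,O_i;D_j)/\pi_i .
\]
For $i\ne j$, the mean of $K_{ij}$ given subject $i$ is zero. Its mean given subject $j$ is $L_k(t;D_j)$, where
\begin{equation}\label{eq:L}
L_k(t;d)=-\E\{h_k(t)\,\psi(t,O;d)/\pi(t)\}.
\end{equation}
The variables $K_{ij}-L_k(t;D_j)$ thus have mean zero given either subject, so those belonging to different pairs $\{i,j\}$ are uncorrelated. Their sum has $L^2$ norm $O(n)$ uniformly in $t$, and so does the sum of the $n$ diagonal terms. Hence $n^{-2}\sum_{i,j}K_{ij}\approx\Pn L_k$.

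We have shown that $\int(\hat\tau_k-\tau)\,dw=\Pn\Phi_k+o_p(n^{-1/2})$, with
\begin{equation}\label{eq:if}
\Phi_k=\underbrace{\int\xi_k\,dw}_{\text{full-data part}}+\underbrace{\int\{(\rho-1)h_k+L_k\}\,dw}_{\text{censoring part}}.
\end{equation}
This variable has mean zero and finite variance, so the central limit theorem applies.\qed

\subsection*{Proof of Theorem~\ref{thm:eff}}

\emph{Part (a).} Since $h_0=h_2$, the censoring parts of $\Phi_0$ and $\Phi_2$ coincide. Checking $Z=0$ and $Z=1$ separately gives
\[
A:=\Phi_0-\Phi_2=\int(\xi_0-\xi_2)\,dw=W\{b(X)-\E b(X)\}.
\]
For centered weights, $\E(\Phi_2\mid Z,X)=\int(\mu^{(1)}-\mu^{(0)}-\tau)\,dw$ is a function of $X$ alone. As $\E(A\mid X)=0$, we get $\E(A\Phi_2)=0$. Therefore $V_0-V_2=\E A^2$, which is \eqref{eq:02} because $\E W^2=1/(\alpha_0\alpha_1)$.

If $V_0=V_2$, then $b(X)-b(X')=0$ almost surely for an independent copy $X'$. Under the extra hypothesis, the differences $\mu^{(z)}(t,X)-\mu^{(z)}(t,X')$ all have the same sign, so they vanish for $w$-almost every $t$. Fubini's theorem gives the last claim.

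\medskip\noindent
\emph{Part (b).} Set $\rho(0-)=1$. The path $\rho$ has total variation at most $2/\delta$, so integrals against $d\rho$ are ordinary Stieltjes integrals. Directly from the definition of $\rho$,
\[
\E[\{\rho(s)-1\}\{\rho(t)-1\}\mid O]=\frac1{G(s\wedge t\wedge T)}-1=\kappa[0,s\wedge t\wedge T].
\]
This says that the signed measure $\E(d\rho\otimes d\rho\mid O)$ agrees on all rectangles $[0,s]\times[0,t]$ with the measure $J_u\,\kappa(du)$ placed on the diagonal, where $J_u=\one(T\ge u)$. The two measures are therefore equal. So for every bounded function $H$ of $u$ and $O$,
\begin{equation}\label{eq:iso}
\E\Bigl(\int H\,d\rho\Bigm|O\Bigr)=0,\qquad \E\Bigl(\int H\,d\rho\Bigr)^2=\int\E\{J_uH(u)^2\}\,\kappa(du).
\end{equation}

Put $H_k(u)=\int_{[u,t_0]}h_k\,dw$. By Fubini's theorem, $\int(\rho-1)h_k\,dw=\int H_k\,d\rho$. For Kaplan--Meier weights we have $d\rho=-dM^C/G$ and $\Prob(Y\ge u)=G(u)\,\E J_u$, so \eqref{eq:km} reads
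\[
\frac{\psi(t,O_i;D)}{\pi_i(t)}=\int\one(u\le t\wedge T_i)\,\frac{d\rho(u)}{\E J_u}.
\]
Substituting in \eqref{eq:L} gives $\int L_k\,dw=-\int\bar H_k\,d\rho$, where $\bar H_k(u)=\E\{H_k(u)\mid T\ge u\}$. For known weights the same holds with $\bar H_k=0$. In both cases the censoring part of $\Phi_k$ is $\int(H_k-\bar H_k)\,d\rho$, and \eqref{eq:iso} gives
\begin{equation}\label{eq:var}
V_k=\E\Bigl(\int\xi_k\,dw\Bigr)^2+\int\E\{J(H_k-\bar H_k)^2\}\,d\kappa .
\end{equation}

The first term is the same for $k=2$ and $k=3$. For the second, fix $u$ and note that
\[
H_2-H_3=f,\qquad \bar H_2-\bar H_3=c,\qquad JH_2=H_2,\qquad \E(H_2\mid Z,X)=f,\qquad \E(J\mid Z,X)=q .
\]
Factoring the difference of squares,
\begin{align*}
\E[J\{(H_2-\bar H_2)^2-(H_3-\bar H_3)^2\}]
&=\E\{J(f-c)(2H_2-f-\bar H_2-\bar H_3)\}\\
&=\E\{(f-c)(2f-qf)\}.
\end{align*}
The constant $\bar H_2+\bar H_3$ drops out because it is zero for known weights, while $\E\{J(f-c)\}=0$ for Kaplan--Meier weights. This proves \eqref{eq:23}. When $c=0$ the integrand is $\E\{(2-q)f^2\}\ge0$.

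\medskip\noindent
\emph{Part (c).} Fix $u$, and let $s=\E q_u=\Prob(T\ge u)$ and $m_z=\int_{[u,t_0]}S_z\,dw$. The numbers $\E(qf)$ and $\E\{(2-q)f\}$ have average $\E f=m_1-m_0$, so their product is at most $(m_1-m_0)^2$. Also $\E\{(2-q)f^2\}\ge\E f^2\ge\E[\{\E(f\mid Z)\}^2]$. The integrand in \eqref{eq:23} is therefore at least
\[
Q(m_1,m_0),\qquad\text{where}\quad Q(x,y)=\frac{x^2}{\alpha_1}+\frac{y^2}{\alpha_0}-\frac{(x-y)^2}{s}.
\]
The set $\Gamma=\{x,y\ge0:Q(x,y)\ge0\}$ is a closed cone containing the diagonal. Raising the smaller coordinate toward the larger one increases $Q$, so $\Gamma$ is an angular sector and hence convex. For $t\ge u$ we have $S(t)\le s$, so \eqref{eq:suff} puts $(S_1(t),S_0(t))$ in $\Gamma$. Integrating against $w\ge0$ gives $(m_1,m_0)\in\Gamma$. Thus $V_3\le V_2$, and part (a) completes the ordering.

It remains to check the three special cases. Case (i) is immediate. In case (ii), the right side of \eqref{eq:suff} is at least $S_1^2+S_0^2\ge\tau^2$. In case (iii), write the two survival probabilities as $y$ and $(1+d)y$, with $y\ge1/9$ and $d\ge0$. Then \eqref{eq:suff} becomes $d^2\le y(d^3+4d^2+6d+4)$. This follows from
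\[
(d^3+4d^2+6d+4)-9d^2=d(d-2)(d-3)+4>0,
\]
where we used $d(d-2)(d-3)\ge-3/4$ for $d\ge0$.\qed

\end{document}
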